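# The Limiting Minimax Power for Testing Monotonicity and Convexity

Claude

*Autonomous unpublished manuscript*

**Keywords and phrases:** adaptivity, convexity, critical window, minimax power, monotonicity, optimal recovery.

**Abstract.** A function $f$ on the unit interval is observed in Gaussian white noise of level $n^{-1/2}$. We test whether $f$ is monotone, or convex, against Hölder alternatives which are separated from the hypothesis in supremum norm. We determine the minimax power of level $\alpha$ tests throughout the critical window in which it rises from $\alpha$ to one. Its limit is $1-(1-\alpha)\Phi(-x)^2$, where $x$ is the position in the window. One test attains this limit for all Hölder constants and for every exponent at which nontrivial testing is possible. In particular we obtain the exact separation constant for convexity. The monotonicity test of Dümbgen and Spokoiny (1998) is shown to fall short of the limit, even for Lipschitz alternatives.

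## 1 Introduction

Consider the observation

$$Y(t)=\int_0^t f(y)\,dy+n^{-1/2}W(t),\qquad 0\le t\le 1,$$

with a standard Brownian motion $W$ and an unknown $f\in L^1[0,1]$. The null hypothesis $H_o$ is one of the following, which we number by an order $r$:

$$\begin{aligned}H_\le\ (r=0)&:\quad f\le0,\\ H_\uparrow\ (r=1)&:\quad f\text{ is non-decreasing},\\ H_c\ (r=2)&:\quad f\text{ is convex}.\end{aligned}$$

Write $\beta=\ell+\gamma$ with an integer $\ell\ge0$ and $0<\gamma\le1$. On any interval, let $\mathcal F_\beta(L)$ be the class of all $g$ with $|g^{(\ell)}(y)-g^{(\ell)}(z)|\le L|y-z|^\gamma$. Our alternatives on $[0,1]$ are

$$H_A(\beta,L,c):=\{g\in\mathcal F_\beta(L):\Delta(g)\ge c\},\qquad \Delta(g):=\inf_{f_o\in H_o}\|g-f_o\|_\infty .$$

The supremum norm refers to the whole interval, including its boundary.

Dümbgen and Spokoiny (1998, Theorem 3.1) treated $H_\le$ and $H_\uparrow$ with $\beta=1$ and $c=\lambda(L\log(n)/n)^{1/3}$. They showed that the minimax power tends to $\alpha$ if $\lambda<1$, and that a multiscale test, which does not use $L$, has power tending to one if $\lambda>1$. That theorem leaves open the case $\lambda=1$, other exponents $\beta$, and convexity.

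Several related results are available. For the simple hypothesis $f=0$, Lepski and Tsybakov (2000) found the exact separation constant for general $\beta$. In Dümbgen and Spokoiny (2001), and in extensions to other models such as Datta and Sen (2021) and Brutsche and Riepl (2026), the factor $\lambda$ is refined to $1\pm\epsilon_n$ with $\epsilon_n(\log n)^{1/2}\to\infty$. This stops just outside the critical window. Separation rates for qualitative hypotheses are given by Baraud, Huet and Laurent (2005), and for monotonicity with $\beta\le2$ by Akakpo, Balabdaoui and Durot (2014). Juditsky and Nemirovski (2002) study integral norms. Inside the window, limits of the form $\alpha+(1-\alpha)\Phi(x)$, with $\Phi$ the standard Gaussian distribution function, are known for the detection of a single signal. See Ingster and Suslina (2003), Sharpnack and Arias-Castro (2016) and Proksch, Werner and Munk (2018).

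We determine the limiting minimax power for all three hypotheses and all $\beta\le r+1$. No test has nontrivial minimal power for larger $\beta$. For $H_\le$ the limit has the familiar form just mentioned. Our main finding is that for $H_\uparrow$ and $H_c$ it equals

$$1-(1-\alpha)\Phi(-x)^2,$$

and that it can be attained without knowing $\beta$ or $L$. As far as we know this is new even for Lipschitz classes. For convexity the first order constant appears to be new as well.

The square arises because a least favorable alternative has one positive and one negative bump, and an optimal test rejects when it detects either of them. The difficulty is that a null function may absorb part of a bump by jumping or bending next to it. Combining the evidence from both bumps makes up for this loss, but a search over all pairs of locations is too expensive. We show that the block means of the data single out a small set of pairs which suffices.

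The tests are defined in Section 2, and Section 3 states their optimality. Section 4 presents the deterministic inequalities behind the use of pairs. Section 5 discusses larger exponents and limitations. The proofs are collected in Section 6.

## 2 Definition of the tests

Fix $\alpha\in\,]0,1[$, let $n\ge4$, and put

$$Q:=\lceil\log n\rceil,\qquad K:=\lceil Q^{1/3}\rceil .$$

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2$. The objects below are defined for each $N\in\{4,8,16,\dots\}$ with $N\le n$, and the dependence on $N$ is suppressed.

### 2.1 Local statistics

Divide $[0,1]$ into the *blocks* $B_i:=[(i-1)/N,i/N]$, and let $U_i$ be the union of all $B_l$ with $|l-i|\le20$. A *grid interval* is an interval whose endpoints are multiples of $1/(NQ^4)$. Let $\mathcal S_{ij}$ consist of all nonzero elements of $L^2[0,1]$ which are sums of at most $K$ terms $\pm1_J$, with grid intervals $J\subset U_i\cup U_j$. Then

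$$\log\#\mathcal S_{ij}=O(K\log Q)=o(Q^{1/2}).\tag{2.1}$$

For a step function $\chi\neq0$ and a candidate $f_o$ put

$$Z(\chi,f_o):=\frac{n^{1/2}}{\|\chi\|}\Big(\int\chi\,dY-\int\chi f_o\Big).$$

We denote by $\chi^\circ$ the function obtained from $\chi$ by subtracting its mean on each block.

### 2.2 Linked blocks and the decision rule

Let $X_i:=(nN)^{1/2}\int_{B_i}dY$. Let $\widehat\theta=(\widehat\theta_i)_{i\le N}$ be the greatest non-decreasing ($r=1$) or convex ($r=2$) sequence below $X=(X_i)_{i\le N}$. For $1\le l\le N-r$ define the nonnegative numbers

$$\omega_l:=\begin{cases}\widehat\theta_{l+1}-\widehat\theta_l&\text{if }r=1,\\ \widehat\theta_{l+2}-2\widehat\theta_{l+1}+\widehat\theta_l&\text{if }r=2.\end{cases}$$

Put $\omega_l:=0$ for all other $l$, and for all $l$ if $r=0$.

An index $i$ is *rough* if $\sum_{|l-i|\le5}\omega_l\ge1$. A pair $i\le j$ is *linked* if $j-i\le10$, or if

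$$i\text{ or }j\text{ is rough}\qquad\text{and}\qquad\sum_{i<l<j-r}\omega_l\le Q^2 .$$

We use three families of step functions, each closed under a change of sign:

$$\mathcal D_0:=\mathcal S_{11}\cup\mathcal S_{NN},\qquad \mathcal D_1:=\{\chi^\circ:\chi\in\mathcal S_{ij},\ (i,j)\text{ linked}\}\setminus\{0\},\qquad \mathcal D_2:=\bigcup_{i\le j}\mathcal S_{ij}.$$

Their thresholds are

$$\kappa_a:=\big(2\log(3Q^2\,\#\mathcal D_a/\alpha)\big)^{1/2},\qquad a=0,1,2.$$

Call $f_o$ *compatible* if $Z(\chi,f_o)<\kappa_a$ for all $N$, all $a$ and all $\chi\in\mathcal D_a$. Let $E_n$ be the event that some $f_o\in H_o$ is compatible. It is measurable, because for each of the finitely many configurations of links it is an open condition on finitely many linear statistics. Our test rejects $H_o$ with probability

$$\phi_n^*(Y):=\begin{cases}\alpha(1-1/Q)&\text{on }E_n,\\ 1&\text{otherwise.}\end{cases}$$

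**Theorem 2.1** *For each $N$ at most $49NQ^2$ pairs are linked. Moreover, for every $f\in L^1[0,1]$,*

$$\mathbb P_f\{f\text{ is not compatible}\}\le\alpha/Q .$$

*Consequently $\mathbb E_{f_o}\phi_n^*\le\alpha$ for all $f_o\in H_o$ and $n\ge4$.*

Intersecting a multiscale confidence set with a shape constraint is an established device; see Dümbgen (1998) or Köhne and Mies (2025). The additional ingredient here is the data-dependent family $\mathcal D_1$.

## 3 Optimality of the tests

Let $\psi$ minimize $\|\psi\|$ among all functions on $\mathbf R$ with $\psi\in\mathcal F_\beta(1)$ and $\psi(0)\ge1$. We use the known facts that this minimizer exists, satisfies $\psi(0)=1$ and is supported by a compact interval $[-S,S]$, and that $\psi(y)=(1-|y|^\beta)^+$ if $\beta\le1$ (Donoho 1994; Leonov 1997, 1999). For $x\in\mathbf R$ and large $n$ define

$$\tau:=\|\psi\|,\qquad b_n:=\Big(\frac{2\log n}{2\beta+1}\Big)^{1/2},\qquad c_n(x):=L^{1/(2\beta+1)}\Big(\frac{(b_n+x)^2}{\tau^2n}\Big)^{\beta/(2\beta+1)} .$$

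**Theorem 3.1** *Let $r\in\{0,1,2\}$, $0<\beta\le r+1$, $L>0$ and $x\in\mathbf R$. Put $\nu:=1$ for $H_\le$, and $\nu:=2$ for $H_\uparrow$ and $H_c$.*

**(a)** *The tests $\phi_n^*$, which do not depend on $\beta$, $L$ or $x$, satisfy*

$$\liminf_{n\to\infty}\ \inf_{g\in H_A(\beta,L,c_n(x))}\mathbb E_g\phi_n^*\ \ge\ 1-(1-\alpha)\Phi(-x)^\nu .$$

**(b)** *Arbitrary tests $\phi_n$ of level $\alpha$ satisfy*

$$\limsup_{n\to\infty}\ \inf_{g\in H_A(\beta,L,c_n(x))}\mathbb E_g\phi_n\ \le\ 1-(1-\alpha)\Phi(-x)^\nu .$$

For $\beta=1$ we have $\tau^2=2/3$ and $c_n(0)=(L\log(n)/n)^{1/3}$. Letting $x\to\pm\infty$ recovers the dichotomy of Dümbgen and Spokoiny (1998). In their omitted case $\lambda=1$, the minimax power for monotonicity tends to $(3+\alpha)/4$.

Since the alternatives are nested, the theorem also gives a second order expansion of the separation distance. The infimum of all $c$ for which a level $\alpha$ test can guarantee power $\pi\in\,]\alpha,1[$ is

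$$c_n(0)\Big(1+\frac{2\beta}{2\beta+1}\,\frac{x_\pi+o(1)}{b_n}\Big),\qquad\text{where }\ \Phi(-x_\pi)^\nu=\frac{1-\pi}{1-\alpha}.$$

We now compare with the monotonicity test of Dümbgen and Spokoiny (1998). Let $\widehat f_h$ be the estimator with triangular kernel and bandwidth $h$, the kernel being renormalized to mass one near the boundary. Their statistic is

$$T_\uparrow:=\sup_{0<h\le1/2}\ \sup_{s<t}\ D(h)^{-1}\Big((nh)^{1/2}\,\frac{\widehat f_h(s)-\widehat f_h(t)}2-\big(\tfrac43\log(1/h)\big)^{1/2}\Big)$$

with $D(h):=(\log(e/h))^{-1/2}\log\log(e^e/h)$. Its value $T_o$ for $f=0$ depends on $W$ only, and they prove that $T_o$ is finite almost surely. They reject when $T_\uparrow$ exceeds the $(1-\alpha)$-quantile $d(\alpha)$ of $T_o$.

**Theorem 3.2** *Let $H_o=H_\uparrow$ and $\beta=1$. For all $L>0$ and $x,d\in\mathbf R$,*

$$\limsup_{n\to\infty}\ \inf_{g\in H_A(1,L,c_n(x))}\mathbb P_g\{T_\uparrow>d\}\ \le\ 1-\mathbb P\{T_o<d\}\,\Phi(-\sqrt2\,x).$$

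As a supremum of affine functionals of $W$, the variable $T_o$ has a log-concave distribution function. So it has no atom except possibly at the left end of its support, and $\mathbb P\{T_o<d(\alpha)\}=1-\alpha$ for all sufficiently small $\alpha$. Moreover, for independent standard Gaussian $\Gamma_1,\Gamma_2$,

$$\Phi(-\sqrt2\,x)=\mathbb P\{\Gamma_1+\Gamma_2\le-2x\}>\mathbb P\{\Gamma_1\le -x,\ \Gamma_2\le-x\}=\Phi(-x)^2 .$$

For such $\alpha$ the earlier test is therefore suboptimal at every point of the window. At $x=0$ its worst error of the second kind is asymptotically at least twice that of $\phi_n^*$.

**A remark on randomization.** Randomization only serves to exhaust the level. The test which rejects exactly outside $E_n$ has size tending to zero, and its worst error of the second kind tends to $\Phi(-x)^\nu$.

## 4 Two bumps versus one

The kernel $\psi$ is appropriate where the null function is flat. Elsewhere we use the nonnegative kernel

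$$k(y):=\begin{cases}(1-|y|^\beta)^+&\text{if }0<\beta\le1,\\ (1-2^{\beta-2}|y|^\beta/\beta)^+&\text{if }1<\beta\le2,\\ (1-5y^2/6)^+&\text{if }2<\beta\le3.\end{cases}$$

Its support is $[-\rho,\rho]$ with $\rho\le2$. Put $k_q:=k(\cdot-q)$. The next theorem says that a function at distance one from the hypothesis contains two copies of $k$ in an averaged sense, and that these have more energy than one copy of $\psi$.

**Theorem 4.1** **(a)** *For $0<\beta\le3$ we have $\tau^2<2\|k\|^2$.*

**(b)** *Let $r\in\{1,2\}$, $\beta\le r+1$ and $m\ge2$. Consider a function in $\mathcal F_\beta(1)$ on $[0,m]$ whose supremum distance from the non-decreasing ($r=1$) or convex ($r=2$) functions is one. Subtracting a suitable polynomial of degree less than $r$ gives a function $F$ with the following properties.*

*(i) There are a set $\mathcal P=\{t<u\}$ (if $r=1$) or $\mathcal P=\{s<t<u\}$ (if $r=2$), with convex hull $I$, such that $F(t)=1$, $F=-1$ on $\mathcal P\setminus\{t\}$, and $|F|\le1$ on $I$.*

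*(ii) The length $|I|$ is at least $2^{1/3}$. If $\beta\le1$, the subtracted polynomial has slope in $[-1,1]$. If $\beta>1$, then $F\in\mathcal F_\beta(1)$, and for each $a>0$ we have $|F'|\le C(a,\beta)$ within distance $a$ of $I$.*

*(iii) For $q\in\mathcal P\cap[5,m-5]$,*

$$F(q)\big(F(q+z)+F(q-z)\big)\ge2k(z)\quad\text{for }|z|\le\rho,\qquad\text{hence}\qquad F(q)\langle F,k_q\rangle\ge\|k\|^2 .$$

## 5 Some further developments

### 5.1 Larger exponents

The range of $\beta$ in Theorem 3.1 cannot be enlarged. Suppose $\beta>r+1$. Let $P(y):=1-y$ if $r=0$, and $P(y):=(y-1)^{r+1}$ otherwise, so that $\Delta(P)>0$. For $A>0$ and $0<\epsilon<1$, the polynomial $g:=AP(\cdot/\epsilon)$ lies in $\mathcal F_\beta(L)$ and has $\Delta(g)\ge A\Delta(P)$. But $g1_{[\epsilon,1]}$ belongs to $H_o$, and its $L^2$-distance from $g$ is at most $A\epsilon^{1/2}$. Letting $\epsilon\downarrow0$ shows that every level $\alpha$ test has minimal power at most $\alpha$ on $H_A(\beta,L,c)$, for all $n$ and $c$.

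### 5.2 Finite samples

The test $\phi_n^*$ asks whether $n^{2+o(1)}$ linear inequalities have a solution in $H_o$. Its level is guaranteed for every $n\ge4$. The remainders in our power calculation, however, decay only like a power of $\log n$, and we make no claim about the power for moderate $n$.

## 6 Proofs

We begin with three elementary lemmas. The first is a local form of a standard inequality from optimal recovery (cf. Donoho 1994).

**Lemma 6.1** *Let $\beta>1$, $A>0$ and $J:=[-SA^{1/\beta},SA^{1/\beta}]$. If $v\in\mathcal F_\beta(1)$ on $J$ and $v(0)=A$, then $\int_Jv^2\ge\tau^2A^{2+1/\beta}$.*

**Proof.** By scaling let $A=1$. Extend $v$ to $\mathbf R$ by keeping $v^{(\ell)}$ constant on either side of $J$. Then $v\in\mathcal F_\beta(1)$, and on either side $v$ is a polynomial of degree at most $\ell$.

Let $\zeta$ be smooth and compactly supported with $\zeta=1$ on $[-1,1]$. For $M\ge S$ the function $v\cdot(1-\zeta(\cdot/M))$ involves only these two polynomials, so by scaling its Hölder constant is $O(M^{\ell-\beta})$. Thus $v\,\zeta(\cdot/M)\in\mathcal F_\beta(L_M)$ with $L_M\to1$ as $M\to\infty$. Dividing the argument by $L_M^{1/\beta}$ gives functions $v_M\in\mathcal F_\beta(1)\cap L^2$ with $v_M(0)=1$ which converge to $v$ locally uniformly.

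Since $\psi$ is the element of least norm in a convex set containing $v_M$, we have $\langle v_M,\psi\rangle\ge\tau^2$. Hence $\int_Jv\psi\ge\tau^2$, and the Cauchy–Schwarz inequality finishes the proof. □

**Lemma 6.2** *Let $v$ be non-decreasing or convex on the union of five consecutive intervals of equal length, and let its mean on each of them lie in $[-\eta,\eta]$. Then $|v|\le3\eta$ on the three middle intervals.*

**Proof.** The monotone case is clear. In the convex case, Jensen's inequality gives $v\le\eta$ at the five midpoints, hence between them. On each middle interval $\eta-v$ is nonnegative and concave with mean at most $2\eta$, so it is at most $4\eta$. □

**Lemma 6.3** *Consider a grid of mesh at most $2/Q^2$ on $\mathbf R$. Let $v$ have total variation at most $M$ and vanish outside the union of one or two intervals of length at most $M$. Then some positive multiple $\chi$ of a sum of at most $K$ terms $\pm1_J$, with grid intervals $J$ in that union, satisfies $\|\chi-v\|\le C/K$. If $\|v\|\ge1/M$ and $n$ is large, then $\chi\neq0$ and*

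$$\langle v,\chi\rangle\ge(\|v\|-CK^{-2})\|\chi\|.\tag{6.1}$$

*If $v(y)$ is a nonnegative, non-increasing function of $|y-q|$, one can also arrange that $0\le\chi\le v$ and $|\int(y-q)\chi(y)\,dy|\le C/Q$. The constants $C$ depend only on $M$.*

**Proof.** On each component of the union, write $v$ as a difference of two non-decreasing functions with values in $[0,M]$. Put $\delta:=4M/K$, and replace each of these at most four functions $\tilde v$ by

$$\delta\lfloor\tilde v/\delta\rfloor=\delta\sum_{l\ge1}1\{\tilde v\ge l\delta\}.$$

This uses at most $K$ intervals in all and causes a uniform error $O(\delta)$. Next replace each interval by the largest grid interval it contains, dropping it if there is none. The further error in $L^2$ is at most $K\delta\cdot2/Q=8M/Q$. This proves the first claim.

With $\epsilon:=\|\chi-v\|$, inequality (6.1) follows from

$$2\langle v,\chi\rangle=\|\chi\|^2+\|v\|^2-\epsilon^2\ge2\|\chi\|(\|v\|^2-\epsilon^2)^{1/2}.$$

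For the last claim, apply the construction to $\tilde v=v$ itself. Its upper level sets are intervals, and $\delta\lfloor v/\delta\rfloor$ is symmetric about $q$. □

**Proof of Theorem 3.1 (a).** Let $c:=c_n(x)$. Since $1-\mathbb E_g\phi_n^*=(1-\alpha+\alpha/Q)\mathbb P_g(E_n)$, it suffices to show that

$$\mathbb P_g(E_n)\le\Phi(-x)^\nu+o(1)\tag{6.2}$$

uniformly in $g\in H_A(\beta,L,c)$. Throughout, $n$ is large, and all constants and remainder bounds depend only on $\alpha,\beta,L,x$.

*Step 1: Rescaling.* Put $h:=(c/L)^{1/\beta}$ and $m:=1/h$. Then

$$\tau c\,(nh)^{1/2}=b_n+x,\qquad2\log m=b_n^2+O(\log Q).$$

We use only the value of $N$ for which $R:=m/N$ lies in $[Q^2,2Q^2[$. By (2.1) and Theorem 2.1,

$$\kappa_0=o(b_n),\qquad\kappa_1\le b_n+o(1),\qquad\kappa_2\le\sqrt2\,b_n+o(1).$$

Stretch $[0,1]$ to $[0,m]$, and take all norms and inner products in the new variable. Blocks now have length $R$, and the grid has mesh at most $2/Q^2$. Put

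$$F(y):=g(hy)/\Delta(g),\qquad F_o(y):=f_o(hy)/\Delta(g),\qquad G:=F-F_o .$$

Then $F\in\mathcal F_\beta(1)$ has distance one from the hypothesis. Subtracting a polynomial of degree less than $r$ from $g$ changes neither the $\omega_l$ nor the event $E_n$. For $r\ge1$ we may therefore replace $F$ by the function in Theorem 4.1 (b). We have

$$Z(\chi,f_o)=\Lambda\frac{\langle G,\chi\rangle}{\|\chi\|}+\xi(\chi),\qquad\Lambda:=\Delta(g)(nh)^{1/2}\ge\frac{b_n+x}\tau,$$

where $\xi(\chi):=Z(\chi,g)$ is standard Gaussian for nonrandom $\chi$. Positive multiples of $\chi$ give the same statistic, so we identify them with $\chi$.

Let $\Omega$ be the event that $g$ is compatible. Its probability is at least $1-\alpha/Q$. On $\Omega$, every compatible $f_o$ satisfies $|\langle G,\chi\rangle|\le2\kappa_a\|\chi\|/\Lambda$ for $\chi\in\mathcal D_a$. Apply this to indicator functions. Writing $\bar G_l$ for the mean of $G$ on $B_l$, we obtain

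$$\max_l|\bar G_l|=O(R^{-1/2})=O(1/Q).\tag{6.3}$$

For grid intervals $J$ with length between fixed positive bounds we obtain

$$\frac1{|J|}\int_JG=\begin{cases}O(1)&\text{always},\\ o(1)&\text{if }J\subset U_1\cup U_N.\end{cases}\tag{6.4}$$

If the support of $\chi\ne0$ has bounded measure, then $0<\|\chi^\circ\|\le\|\chi\|$, and (6.3) gives

$$\langle G,\chi^\circ\rangle=\langle G,\chi\rangle+O(\|\chi\|/Q).\tag{6.5}$$

*Step 2: A single bump.* Let $A\ge1/2$ and $\chi\in\mathcal S_{ii}$ be nonrandom, the support of $\chi$ having bounded diameter. Suppose that on $\Omega$ every compatible $f_o\in H_o$ satisfies

$$\langle G,\chi\rangle\ge\big(\tau A^{1+1/(2\beta)}-CK^{-2}\big)\|\chi\|.\tag{6.6}$$

By (6.5) the same holds for $\chi^\circ$ with a larger $C$, and $\chi^\circ$ always belongs to $\mathcal D_1$. Since $b_nK^{-2}\to0$, it follows that on $E_n\cap\Omega$

$$\xi(\chi^\circ)\le b_n-(b_n+x)A^{1+1/(2\beta)}+o(1)\le-x-z_n(A)+o(1),\tag{6.7}$$

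where $z_n(A):=(1+1/(2\beta))(b_n+x)(A-1)$. The second inequality uses convexity of the power function.

This settles the case $r=0$. Choose $t$ with $F(t)=1$. Then $G(y)\ge1-|y-t|^\beta$ for all $f_o\in H_\le$. If $t\notin[1,m-1]$, this contradicts (6.4), so $E_n\cap\Omega$ is empty. Otherwise Lemma 6.3 with $v=\psi(\cdot-t)$ and $0\le\chi\le v$ gives (6.6) with $A=1$, and (6.7) gives (6.2).

From now on let $r\ge1$.

*Step 3: Bounds for the kernel $k$.* Consider the at most three numbers $\min(q,m-q)$, $q\in\mathcal P$. One of the intervals $]aR,(a+1)R]$, $a=10,\dots,13$, contains none of them. Call $q$ *outer* if its number is below this interval, and *inner* otherwise. Outer points lie within $14R$ of the boundary. Inner points are more than $10R$ from the boundary and more than $R$ from all outer points.

Let $\mathcal V$ consist of the functions $F(q)k_q$ for inner $q$ and, if $t$ is inner, the functions $k_t-k_p$ for inner $p\ne t$. For each $v\in\mathcal V$ take an approximation $\chi_v$ from Lemma 6.3. Let $\Omega'$ be the part of $\Omega$ on which $\xi(\chi_v)$ and $\xi(\chi_v^\circ)$ are at least $-Q^{1/4}$ for all nonzero $\chi_v$. Then $\mathbb P_g(\Omega')=1-o(1)$.

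If $E_n\cap\Omega'$ is empty, (6.2) holds. Otherwise *fix one outcome in $E_n\cap\Omega'$ and one $f_o\in H_o$ compatible with it*. We use these to derive properties of the nonrandom function $F$.

By Theorem 4.1 (b), $F$ is bounded on every fixed neighborhood of $I$. Thus (6.4) and Lemma 6.2 show that $F_o$, and hence $G$, is bounded on $[q-2,q+2]$ for inner $q$. With (6.5) we get, for $v\in\mathcal V$,

$$\langle G,v\rangle=\langle G,\chi_v\rangle+o(1)=\langle G,\chi_v^\circ\rangle+o(1).$$

If $\chi_v^\circ\in\mathcal D_1$, compatibility gives $\langle G,\chi_v^\circ\rangle\le(\kappa_1+Q^{1/4})\|\chi_v\|/\Lambda$. If $\Delta(g)>2c$, we use instead $\langle G,\chi_v\rangle\le(\kappa_2+Q^{1/4})\|\chi_v\|/\Lambda$ and $\Lambda>2(b_n+x)/\tau$. In either case,

$$\langle G,v\rangle\le\tau\|v\|+o(1).\tag{6.8}$$

So (6.8) always holds for $v=F(q)k_q$. It holds for $v=k_t-k_p$ if the blocks containing $t$ and $p$ are linked, or if $\Delta(g)>2c$.

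*Step 4: Selecting a pair.* We attach a probability measure $\mu_q$ to each $q\in\mathcal P$. For inner $q$ its density is proportional to $k_q$.

For outer $q$, Theorem 4.1 (b)(ii) gives a constant $\epsilon\in\,]0,1/4]$ such that $F(q)F\ge3/4$ on $I_q:=I\cap[q-2\epsilon,q+2\epsilon]$. Let $\mu_q$ be uniform on a grid interval in $I_q$ of length at least $\epsilon$. By (6.4),

$$F(q)\int F_o\,d\mu_q\ge1/2\qquad\text{for outer }q.\tag{6.9}$$

If $t$ and $p\neq t$ are both outer, then $I_t$ and $I_p$ are disjoint, because $F$ has opposite signs on them.

We claim that some $p\in\mathcal P\setminus\{t\}$ satisfies

$$\int F_o\,d\mu_t\le\int F_o\,d\mu_p .\tag{6.10}$$

For $r=1$, either $\mu_u$ is a right translate of $\mu_t$, or its support lies to the right of that of $\mu_t$. So $p=u$ works.

For $r=2$, the support of $\mu_t$ lies in $I$. This is clear for outer $t$. For inner $t$ put $z:=\min(t-s,u-t)$. Then $F(t+z)+F(t-z)\le0$, so Theorem 4.1 (b)(iii) forces $z\ge\rho$. By the separation properties noted above, the support of $\mu_t$ even lies between the means of $\mu_s$ and $\mu_u$. On this support the convex function $F_o$ is at most the larger of its values at these two means. Jensen's inequality now gives (6.10).

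By (6.9) and (6.10), $t$ and $p$ cannot both be outer. Suppose that exactly one of them, say $q$, is inner. Then the same two relations give $F(q)\int F_o\,d\mu_q\le-1/2$, whence

$$\langle G,F(q)k_q\rangle\ge\|k\|^2+\tfrac12\int k\ge\tfrac32\|k\|^2 .$$

This contradicts (6.8), since $\tau<\sqrt2\,\|k\|$. So both points are inner.

Now Theorem 4.1 (b)(iii), (6.10) and $k\ge0$ yield

$$\langle G,k_t-k_p\rangle\ge2\|k\|^2,\qquad\|k_t-k_p\|\le\sqrt2\,\|k\|.$$

By Theorem 4.1 (a), inequality (6.8) fails for $v=k_t-k_p$. Let $i\le j$ be the indices of the blocks containing the two points. We conclude that $\Delta(g)\le2c$ and that $(i,j)$ is not linked. In particular $j-i>10$.

*Step 5: All compatible null functions are flat near $t$ and $p$.* The sequence $\theta_l:=\Lambda R^{1/2}\bar F_{o,l}$ is non-decreasing ($r=1$) or convex ($r=2$), and $|X_l-\theta_l|=|Z(1_{B_l},f_o)|<\kappa_2$. Thus

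$$\theta-\kappa_2\le\widehat\theta\le X\le\theta+\kappa_2 .$$

As $c\le\Delta(g)\le2c$, the factor $\Lambda R^{1/2}$ is of exact order $Q^{3/2}$. With (6.3) we obtain

$$\widehat\theta_l=\Lambda R^{1/2}\big(\bar F_l+O(1/Q)\big).\tag{6.11}$$

The blocks $B_l$ with $i<l<j$ lie in $I$, where $|F|\le1$. By telescoping,

$$\sum_{i<l<j-r}\omega_l\le4\max_{i<l<j}|\widehat\theta_l|=O(Q^{3/2}),$$

which is less than $Q^2$. Since the pair is not linked, neither $i$ nor $j$ is rough.

Let $q\in\{t,p\}$, and consider the eleven blocks centered at the block of $q$. For these indices $l$, the numbers $\widehat\theta_l$ differ by at most $10$ from a polynomial in $l$ of degree less than $r$. By (6.11), there is a polynomial $P_q$ of degree less than $r$ such that

$$F-P_q\ \text{ has mean }O(1/Q)\text{ on each of these eleven blocks.}\tag{6.12}$$

Five of the blocks lie in $I$. Hence $a_q:=P_q(q)$ is bounded, and the slope of $P_q$ is $O(1/R)$.

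Keep $p$, $P_t$ and $P_p$ fixed from now on. Statement (6.12) does not involve the data. Combining it with (6.3) and applying Lemma 6.2 to $F_o-P_q$, we see that for *every* outcome in $\Omega$ and *every* compatible $f_o\in H_o$,

$$\sup_{|y-q|\le Q}|F_o(y)-a_q|=O(1/Q),\qquad q\in\{t,p\}.\tag{6.13}$$

For the function fixed in Step 3, (6.10) and (6.13) give $a_t\le a_p+O(1/Q)$. So the bounded, nonrandom heights $A_t:=1-a_t$ and $A_p:=1+a_p$ satisfy

$$A_t+A_p\ge2-O(1/Q),\qquad\text{hence}\qquad z_n(A_t)+z_n(A_p)\ge-o(1).\tag{6.14}$$

*Step 6: Two independent chances of detection.* Let $q\in\{t,p\}$ with $A_q\ge1/2$. The function $V_q:=F(q)(F-a_q)$ has the value $A_q$ at $q$. Define

$$v_q(y):=\begin{cases}(A_q-|y-q|^\beta)^+&\text{if }\beta\le1,\\ V_q(y)\,1\{|y-q|\le SA_q^{1/\beta}\}&\text{if }\beta>1.\end{cases}$$

The total variation of $v_q$ is bounded, by Theorem 4.1 (b)(ii) if $\beta>1$. Moreover $\|v_q\|\ge\tau A_q^{1+1/(2\beta)}$, by scaling or by Lemma 6.1. Let $\chi_q$ be the approximation of $v_q$ from Lemma 6.3.

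If $\beta>1$, then $\langle V_q,\chi_q\rangle=\langle v_q,\chi_q\rangle$. If $\beta\le1$, then $V_q(y)\ge A_q-|y-q|^\beta+\sigma(y-q)$ for some $|\sigma|\le1$, and the last part of Lemma 6.3 gives $\langle V_q,\chi_q\rangle\ge\langle v_q,\chi_q\rangle-O(1/Q)$. In both cases (6.1) and (6.13) imply (6.6) with $\chi=F(q)\chi_q$ and $A=A_q$.

If one of the heights is below $1/2$, the other exceeds $4/3$, and (6.7) gives $\mathbb P_g(E_n)=o(1)$. Otherwise (6.7) applies at both points. Since $j-i>10$, the functions $\chi_t^\circ$ and $\chi_p^\circ$ have disjoint supports, so the two Gaussian variables are independent. Therefore

$$\mathbb P_g(E_n)\le\prod_{q\in\{t,p\}}\Phi\big(-x-z_n(A_q)+o(1)\big)+o(1)\le\Phi(-x)^2+o(1),$$

by (6.14) and the concavity of $\log\Phi$. This is (6.2). □

For part (b) we need a classical limit theorem (cf. Burnashev and Begmatov 1990; Ingster and Suslina 2003). We include its short proof.

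**Lemma 6.4** *Let $\Gamma_1,\Gamma_2,\dots$ be independent standard Gaussian variables. If $M\to\infty$ and $w-(2\log M)^{1/2}\to x$, then*

$$\frac1M\sum_{j=1}^M\exp(w\Gamma_j-w^2/2)\to\Phi(-x)\quad\text{in probability.}$$

**Proof.** Put $b:=(2\log M)^{1/2}$. Since $M\Phi(-b)\to0$, we may multiply the $j$-th summand by $1\{\Gamma_j\le b\}$. The resulting average has mean $\Phi(b-w)\to\Phi(-x)$. Its variance is at most

$$M^{-1}e^{w^2}\Phi(b-2w)\le\frac{\exp(-(w-b)^2)}{2w-b}\to0.\qquad\Box$$

**Proof of Theorem 3.1 (b).** We refine the two-bump construction of Dümbgen and Spokoiny (1998). Put

$$\delta:=1/Q,\qquad c':=\frac{c_n(x)}{1-2\delta},\qquad h':=(c'/L)^{1/\beta},\qquad\psi_y:=c'\psi\Big(\frac{\cdot-y}{h'}\Big).$$

With $M:=\lfloor\delta/(2Sh')\rfloor$, choose $t_1,\dots,t_M$ such that the $\psi_{t_j}$ have non-overlapping supports in $[1-4\delta,1-3\delta]$. Let $u_j:=t_j+2\delta$. Then

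$$w:=n^{1/2}\|\psi_y\|=b_n+x+o(1),\qquad(2\log M)^{1/2}=b_n+o(1).$$

For $r=0$ take the $M$ alternatives $\psi_{t_j}$. For $r\ge1$ take the $M^2$ functions $g=\psi_{t_j}-\psi_{u_l}$.

Each bump lies in $\mathcal F_\beta(L)$. So the Hölder condition for $g$ needs checking only for two points in different supports. These are at least $\delta$ apart, whereas $g^{(\ell)}=O(h'^\gamma)=o(\delta^\gamma)$. Thus $g\in\mathcal F_\beta(L)$ for large $n$.

For $r=1$ clearly $\Delta(g)\ge c'$. For $r=2$, the convexity inequality at the points $0<t_j<u_l$ gives

$$\Delta(g)\ge\frac12\Big(g(t_j)-\frac{t_j}{u_l}g(u_l)-\Big(1-\frac{t_j}{u_l}\Big)g(0)\Big)=\frac{c'}2\Big(1+\frac{t_j}{u_l}\Big)\ge c_n(x).$$

Hence all these functions belong to $H_A(\beta,L,c_n(x))$.

Let $\mathcal L_n$ be the average of their likelihood ratios with respect to $\mathbb P_0$. Under $\mathbb P_0$ it is a product of $\nu$ averages as in Lemma 6.4, so it tends to $\Phi(-x)^\nu$ in probability. Since $\mathbb E_0\phi_n\le\alpha$,

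$$\sup_{g\in H_A(\beta,L,c_n(x))}\mathbb E_g(1-\phi_n)\ge\mathbb E_0\big[(1-\phi_n)\min(\mathcal L_n,1)\big]\ge(1-\alpha)\Phi(-x)^\nu-o(1).\qquad\Box$$

**Proof of Theorem 3.2.** Let $c:=c_n(x)$, $h_n:=c/L$ and $w:=b_n+x$. Let $g$ be continuous with $g(1/2)=0$, slope $-L$ on $[1/2-h_n,1/2+h_n]$, and slope $L$ elsewhere. Then $g\in H_A(1,L,c)$. With $v:=g1_{[1/2-2h_n,1/2+2h_n]}$, the function $g-v$ is non-decreasing, and $n^{1/2}\|v\|=\sqrt2\,w$.

Write $\bar g_h:=\mathbb E_g\widehat f_h$. This smoothing preserves monotonicity (Dümbgen and Spokoiny 1998, Section 2.1). Hence for $s<t$,

$$\bar g_h(s)-\bar g_h(t)\le\bar v_h(s)-\bar v_h(t)\le Cc\min(1,h_n/h).$$

Since $D(h)^{-1}\le(\log(e/h))^{1/2}$, all terms of $T_\uparrow$ with $h\notin[h_nQ^{-3},h_nQ^3]$ are at most $T_o+O(Q^{-1/2})$.

For the other $h$, a term exceeds $T_o$ only if $\bar g_h(s)>\bar g_h(t)$. In that case $s$ or $t$ is within $h+2h_n$ of $1/2$. Also $t-s\le2h+4h_n$, because $|\bar g_h(y)-L(y-1/2)|\le Lh+2c$ for all $y$. So both points are within $Ch_nQ^3$ of $1/2$.

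For these remaining triples $(h,s,t)$ put

$$\eta:=(2\tau^2h)^{-1/2}\Big(k\Big(\frac{\cdot-s}h\Big)-k\Big(\frac{\cdot-t}h\Big)\Big),\qquad\eta_o:=\frac v{\|v\|},$$

and write $W(\eta):=\int\eta\,dW$. As $\|\eta\|\le1$,

$$(nh)^{1/2}\,\frac{\widehat f_h(s)-\widehat f_h(t)}{2\tau}\le w\langle\eta,\eta_o\rangle+\frac{W(\eta)}{\sqrt2}\le w+\frac{W(\eta_o)}{\sqrt2}-\frac w2\|\eta-\eta_o\|^2+|W(\eta-\eta_o)|.$$

For $\epsilon\le1$, the set of these $\eta$ has $\epsilon$-covering number at most $(Q/\epsilon)^C$ in $L^2$. A union bound over a $1/Q$-net and Dudley's entropy bound give, uniformly,

$$|W(\eta-\eta_o)|\le\big(\|\eta-\eta_o\|+1/Q\big)\,O_p\big((\log Q)^{1/2}\big).$$

So the sum of the last two terms in the preceding bound is at most $O_p(\log(Q)/w)=o_p(1)$. Since $(2\log(1/h))^{1/2}=b_n+o(1)$, each remaining term of $T_\uparrow$ is at most

$$\tau D(h)^{-1}\big(x+W(\eta_o)/\sqrt2+o_p(1)\big),$$

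where $D(h)^{-1}\to\infty$ uniformly. For every $\epsilon>0$ it follows that

$$\mathbb P_g\{T_\uparrow\le d\}\ge\mathbb P\{T_o\le d-\epsilon,\ W(\eta_o)\le-\sqrt2\,x-\epsilon\}-o(1).$$

Finally, $\eta_o\to0$ weakly in $L^2$. So the standard Gaussian variable $W(\eta_o)$ is asymptotically independent of any finitely many values of $W$ and, by approximation, of the fixed event $\{T_o\le d-\epsilon\}$. Let $n\to\infty$ and then $\epsilon\downarrow0$. □

**Proof of Theorem 4.1 (a).** For $\beta\le1$ we have $k=\psi$. In the other cases we exhibit $v\in\mathcal F_\beta(1)$ with $v(0)=1$ and $\|v\|^2<2\|k\|^2$.

Let $1<\beta\le2$, $\lambda:=2^{\beta-2}/\beta$ and $a:=(2\lambda)^{-1/\beta}<\rho$. Put

$$v(y):=\begin{cases}1-\lambda|y|^\beta&\text{if }|y|\le a,\\ \lambda\big((2a-|y|)^+\big)^\beta&\text{if }|y|\ge a.\end{cases}$$

Then $-v'$ is the composition of two maps. The inner map $y\mapsto\operatorname{sign}(y)\min(|y|,(2a-|y|)^+)$ is $1$-Lipschitz. The outer map $z\mapsto2^{\gamma-1}\operatorname{sign}(z)|z|^\gamma$ is $\gamma$-Hölder with constant one. Hence $v\in\mathcal F_\beta(1)$. Since $\lambda y^\beta\le1/2\le k(y)$ on $[0,a]$,

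$$\|v\|^2=2\int_0^a\big(k(y)^2+\lambda^2y^{2\beta}\big)\,dy\le4\int_0^ak^2<2\|k\|^2 .$$

Let $2<\beta\le3$, $H:=49/48$ and $a:=(2H)^{1/2}$. Put

$$v_o(y):=\begin{cases}H-y^2/4&\text{if }|y|\le a,\\ \big((2a-|y|)^+\big)^2/4&\text{if }|y|\ge a,\end{cases}\qquad v:=v_o*1_{[-1/2,1/2]} .$$

The function $v_o$ is continuously differentiable, with $|v_o''|\le1/2$ almost everywhere. Therefore

$$|v''(y)-v''(z)|\le\min(1,|y-z|)\le|y-z|^\gamma .$$

Also $v(0)=H-1/48=1$. Finally,

$$\|v\|^2\le\|v_o\|^2=\tfrac{23}{15}\sqrt2\,H^{5/2}<2.29<2.33<\tfrac{32}{15}\sqrt{6/5}=2\|k\|^2.\qquad\Box$$

**Proof of Theorem 4.1 (b).** (i) Let $\tilde F$ be the given function and $\check F$ its greatest non-decreasing or convex minorant. If a null function $F_o$ is within $d$ of $\tilde F$, then $F_o-d\le\check F$, so $\tilde F-\check F\le2d$. Conversely, $\check F+\max(\tilde F-\check F)/2$ is a null function. Hence $\max(\tilde F-\check F)=2$. Let $t$ be a maximizer.

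For $r=1$, choose $u>t$ with $\tilde F(u)=\check F(t)$, and put $F:=\tilde F-\tilde F(u)-1$. The pair $(t,u)$ realizes the largest decrease of $F$. Thus $F\le1$ on $[0,u]$ and $F\ge-1$ on $[t,m]$.

For $r=2$, the function $\check F$ is continuous and agrees with $\tilde F$ at $0$ and $m$. On the component $]s,u[$ of $\{\tilde F>\check F\}$ containing $t$, it agrees with an affine function $P$. Put $F:=\tilde F-P-1$. Then $F\ge-1$ on $[0,m]$ and $F\le1$ on $[s,u]$.

This proves (i). In both cases every point of $\mathcal P$ is a local extremum of $F$.

(ii) For $\beta\le1$, the oscillation of $\tilde F$ on $I$ is at least $2$, so $|I|^\beta\ge2$. The slope of $P$ is at most $|I|^{\beta-1}\le1$ in modulus.

Let $\beta>1$. Subtracting an affine function preserves $\mathcal F_\beta(1)$. If $I=[0,m]$, then $|I|\ge2$. Otherwise an endpoint of $I$ lies in $]0,m[$, and $F'$ vanishes there. If $\beta>2$, then $r=2$, and $F''$ is nonnegative at that endpoint and nonpositive at $t$. So $F''$ vanishes somewhere in $I$ as well. Integrating $|F^{(\ell)}|\le|I|^\gamma$ now bounds the oscillation of $F$ on $I$ by $|I|^\beta$. Again $|I|^\beta\ge2$, and so $|I|\ge2^{1/3}$.

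Every $y\in I$ lies in a subinterval of $I$ of length one. On this subinterval the Taylor polynomial of $F$ at $y$ of degree $\ell$ is bounded by $2$. Its coefficients are therefore bounded by a universal constant. Taylor's formula gives the asserted bound for $F'$.

(iii) Put $\delta(z):=|F(q+z)+F(q-z)-2F(q)|$, which is unaffected by affine terms. It suffices to show that $\delta(z)\le2(1-k(z))$ for $0\le z\le\rho$. For $\beta\le1$ we have $\delta(z)\le2z^\beta$. For $1<\beta\le2$,

$$\delta(z)\le\int_0^z|F'(q+y)-F'(q-y)|\,dy\le2^{\beta-1}z^\beta/\beta .$$

For $2<\beta\le3$ we use an argument of Landau–Kolmogorov type. Let $\Pi:\mathbf R\to I$ be the folding map, which is the identity on $I$ and is invariant under reflection at $s$ and at $u$. Let $|y-q|\le\rho$, and let $y'$ be the point of $I$ nearest to $y$.

The map $\Pi$ is $1$-Lipschitz and fixes $y'$. So it maps $J:=[y'-3,y'+3]\subset\,]0,m[$ into itself. Hence $F'$ vanishes at each endpoint of $I$ in $\Pi(J)$. It follows that $F\circ\Pi$ is twice continuously differentiable on $J$, with second derivative $F''\circ\Pi$. Since $|F\circ\Pi|\le1$, its second difference with step $3$ yields

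$$\Big|\int_{-3}^3\frac{3-|z|}9\,F''(\Pi(y'+z))\,dz\Big|\le\frac49 .$$

The weight is a probability density with first absolute moment one. By the Hölder condition and Jensen's inequality,

$$|F''(y)|\le\frac49+\big(1+|y-y'|\big)^\gamma\le\frac{13}9+\operatorname{dist}(y,I).$$

For $0\le z\le\rho=(6/5)^{1/2}<|I|$ we have $\operatorname{dist}(q+z,I)+\operatorname{dist}(q-z,I)\le z$. Consequently

$$\delta(z)\le\int_0^z(z-y)\Big(\frac{26}9+y\Big)dy=\frac{13}9z^2+\frac{z^3}6\le\frac53z^2=2(1-k(z)).\qquad\Box$$

**Proof of Theorem 2.1.** Fix $i$, and consider the rough indices $j>i+10$ linked to $i$. If there are any, let $j^*$ be the largest. For each such $j\le j^*-8$, the window $\{l:|l-j|\le5\}$ has $\omega$-mass at least one and lies in $\{l:i<l<j^*-r\}$. The latter set has mass at most $Q^2$, and each $l$ lies in at most eleven windows. So there are at most $11Q^2+8$ such $j$.

The same bound holds for the rough indices $i<j-10$ linked to a fixed $j$. The number of linked pairs is thus at most

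$$11N+2N(11Q^2+8)\le49NQ^2 .$$

Under $\mathbb P_f$, the variable $Z(\chi,f)$ is standard Gaussian for nonrandom $\chi$. Each $\chi^\circ$ is orthogonal to all block indicators. Hence the variables $Z(\chi^\circ,f)$ are independent of $X$, which determines $\mathcal D_1$. A union bound, conditional on $X$ when $a=1$, gives

$$\mathbb P_f\Big\{\max_{\chi\in\mathcal D_a}Z(\chi,f)\ge\kappa_a\Big\}\le\frac\alpha{6Q^2},$$

because $\Phi(-\kappa)\le e^{-\kappa^2/2}/2$. There are three values of $a$ and at most $2Q$ values of $N$. Summing over them completes the proof. □
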